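\documentclass[10pt]{article}
\usepackage[top=0.9in,bottom=1.1in,left=1.05in,right=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\EQ}{\mathbb{E}^{\mathbb{Q}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{A Posteriori Estimates for the Backward Deep BSDE Method\\ with Early Exercise}
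\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The backward deep BSDE method was designed for pricing Bermudan options. Gao, Gao, Hu and Zhu [arXiv:2210.04118] bounded its squared error by the step size plus the training loss, which is the variance of the simulated initial value. Their theorem requires small Lipschitz constants and excludes early exercise, and they left convergence for optimal stopping open. We answer this question for arbitrary Lipschitz drivers, with constants independent of the exercise dates. 1.~We take as loss the distance from the simulated continuation values to an adapted process, and prove that it is equivalent to the squared error in the value process, up to the step size. It also controls the hedge on the whole time interval. Without early exercise this gives back the theorem of Gao et al., free of smallness and ellipticity conditions. 2.~For the original variance loss, we prove H\"older estimates for the price, and for the value and the hedge up to the exercise time, in terms of a moment of the computed hedge. 3.~We show that the exponents cannot be improved, and that without a moment bound the variance can tend to zero while the computed price tends to any prescribed number above the true one.
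\end{abstract}

\section{Introduction}\label{sec:intro}

A Bermudan option on many assets is a high-dimensional optimal stopping problem, and neural networks are now a common tool for pricing it. The deep BSDE method \cite{HJE} runs a backward stochastic differential equation (BSDE) forward in time. To accommodate early exercise, Wang \emph{et al.} \cite{Wang} reversed the direction. They parameterize the hedge, compute the value backward along each path, take the maximum with the payoff at each exercise date, and minimize the variance of the resulting initial value $Y_0^\pi$.

Gao, Gao, Hu and Zhu \cite[Theorem 3.6]{GGHZ} justified this loss when there is no early exercise. For step size $h$ they proved
\begin{equation}\label{eq:old}
\sup_{t\in[0,T]}\E|Y_t-Y^\pi_{\pi(t)}|^2+\int_0^T\E|Z_t-Z^\pi_{\pi(t)}|^2\ud t\le C\big[h+\Var(Y_0^\pi)\big],
\end{equation}
assuming uniform ellipticity and that the Lipschitz constants of the driver are small relative to the horizon. They left convergence with early exercise as an open problem, and it is still recorded as open in \cite{HO}.

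In this paper we extend \eqref{eq:old} to optimal stopping. The obstacle is that a pathwise maximum erases information, so $Y_0^\pi$ can be almost deterministic while the later values depend strongly on the future. We therefore use a loss $\cL$ that measures this dependence along the whole path. Without early exercise it reduces to the variance, up to a constant factor. Our main result, Theorem~\ref{thm:main}, gives for $N$ exercise dates
\[
\E\max_i|Y_{t_i}-Y^\pi_{t_i}|^2\le C\eta^2,\qquad
\int_0^T\E|Z_t-Z^\pi_{\pi(t)}|^2\ud t\le C\min\{N\eta^2,\ \eta^2+\eta\},\qquad \eta^2=h+\cL.
\]
The constant does not depend on $N$ or on the networks. There is no restriction on the horizon, the step size or the size of the Lipschitz constants.

We also determine what the original loss guarantees. With early exercise, \eqref{eq:old} is false. If the computed hedge is bounded in $\HH^p$ and the driver does not depend on $z$, the price error is $O(\sqrt h+\Var(Y_0^\pi)^{(p-1)/(3p-2)})$, and this exponent is optimal. For general drivers every smaller exponent is valid (Theorems~\ref{thm:var} and~\ref{thm:sharp}).

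Section~\ref{sec:method} describes the scheme and the two losses. Section~\ref{sec:analysis} proves the main estimate and shows that the losses can be made small. Section~\ref{sec:pricing} treats option pricing with the variance loss, Section~\ref{sec:examples} gives the examples that establish sharpness, and Section~\ref{sec:conclusion} concludes.

\medskip
\noindent{\bf Related work}: A posteriori estimates for adapted approximations of BSDEs appear in \cite{BS,HL}, and a scheme for reflected BSDEs trained one step at a time is analyzed in \cite{HPW}. Hu and Zou \cite{HZ} study the backward method for a regularized reflected BSDE and need no smallness condition, so the removal of that condition is not by itself new here. Their constants grow at least exponentially in the reciprocal of the regularization parameter, whereas we treat the exact maximum. Huang and Oosterlee \cite{HO} prove an a posteriori estimate for a different, forward method for Bermudan options. They assume small Lipschitz constants and build up their constant by iterating over the exercise dates.

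For zero driver, $\E Y_0^\pi$ is the dual upper bound of Rogers \cite{Rogers} and Haugh and Kogan \cite{HK}; see \cite{BSZ} for nonlinear pathwise recursions. The closest earlier work on the variance is by Schoenmakers, Zhang and Huang \cite{SZH}. For zero driver they prove, without a rate, that vanishing variance implies convergence of the price under uniform integrability, and they give a one-period counterexample without it. The threshold stopping time and Chebyshev argument in Theorem~\ref{thm:var} come from their Theorem~12. The rare large payment in Theorem~\ref{thm:sharp} is the mechanism of their Example~14. They also propose minimizing conditional variances date by date, with continuation values as a by-product, which is a precursor of $\cL$. Our proof of Theorem~\ref{thm:main} uses a distribution function inequality in the style of Burkholder \cite{Burk} and a stopping time partition in the style of L\'epingle \cite{Lep}.

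\section{The Backward Deep BSDE Method with Early Exercise}\label{sec:method}

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\cF_t)_{t\le T}$, and let $X$ be the $\R^{d_1}$-valued solution of
\[
X_t=x+\int_0^tb(u,X_u)\ud u+\int_0^t\sigma(u,X_u)\ud W_u.
\]
The partition $\pi$ consists of the points $t_i=ih$, $h=T/n$, and $\pi(t)=t_i$ on $[t_i,t_{i+1})$. The exercise dates form a set $\cT\subset\pi$ containing $T$. We put $I=\{i:t_i\in\cT\}$ and $N=\#\cT$.

The scalar value $Y$, the continuation value $\hat Y$ and the hedge $Z$ are defined backward from $Y_T=\hat Y_T=g(X_T)$. If $\tau$ is the first date of $\cT$ strictly after $t$, then
\begin{equation}\label{eq:bsde}
\hat Y_t=Y_\tau+\int_t^\tau f(u,X_u,\hat Y_u,Z_u)\ud u-\int_t^\tau Z_u\ud W_u,\qquad
Y_t=\begin{cases}\hat Y_t\vee g(X_t),&t\in\cT,\\ \hat Y_t,&t\notin\cT.\end{cases}
\end{equation}
The case $\cT=\{T\}$ is an ordinary BSDE.

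We index discrete processes by $i$ in place of $t_i$. Let $X^\pi$ be the Euler scheme for $X$, and write $\Delta W_i=W_{t_{i+1}}-W_{t_i}$, $G_i=g(X_{t_i})$ and $G_i^\pi=g(X_i^\pi)$. The scheme of \cite{Wang} and \cite[Section 4]{GGHZ} starts from $Y_n^\pi=\hat Y_n^\pi=G_n^\pi$ and sets
\begin{equation}\label{eq:scheme}
\hat Y_i^\pi=Y_{i+1}^\pi+hf(t_i,X_i^\pi,Y_{i+1}^\pi,Z_i^\pi)-Z_i^\pi\Delta W_i,\qquad
Y_i^\pi=\begin{cases}\hat Y_i^\pi\vee G_i^\pi,&i\in I,\\ \hat Y_i^\pi,&i\notin I.\end{cases}
\end{equation}
Here $Z_i^\pi=\phi_i(X_i^\pi)$ for neural networks $\phi_i$, and the original loss is $\Var(Y_0^\pi)$.

For the second loss we give each network one more output, $\Psi_i=\psi_i(X_i^\pi)$, and minimize
\begin{equation}\label{eq:loss}
\cL=\E\zeta^2,\qquad \zeta=\max_{0\le i<n}|\hat Y_i^\pi-\Psi_i|.
\end{equation}
The $\Psi_i$ do not enter \eqref{eq:scheme}, so the simulation is unchanged. In all upper bounds below, $Z_i^\pi$ and $\Psi_i$ may be arbitrary square-integrable $\cF_{t_i}$-measurable random variables. We write $Z^\pi_t=Z_i^\pi$ on $[t_i,t_{i+1})$.

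\begin{rem}
Since $\Psi_0$ is deterministic and $Y_0^\pi$ is a $1$-Lipschitz function of $\hat Y_0^\pi$, we always have $\Var(Y_0^\pi)\le\cL$. When $\cT=\{T\}$, the proof of Corollary~\ref{cor:european} gives an adapted $\Psi$ with $\cL\le C\,\Var(Y_0^\pi)$. The two losses thus differ essentially only when early exercise is allowed.
\end{rem}

\section{Convergence Analysis}\label{sec:analysis}

We first bound the error by $\cL$, and then bound $\cL$ by the approximation error of the networks. The following assumption holds throughout the paper.

\begin{assum}\label{as}
The deterministic functions $b,\sigma,f,g$ are Lipschitz in $(x,y,z)$ and $\frac12$-H\"older in $t$, with constant $K$. Their values at $(x,y,z)=0$ are bounded by $K$.
\end{assum}

We denote by $L\le K$ the Lipschitz constant of $f$ in $y$. The letter $C$ stands for constants depending only on $T$, $K$, $x$, the dimensions and the integrability exponents in use. They never depend on $h$, $\cT$, $Z^\pi$ or $\Psi$. We write $\|\cdot\|_p$ for the norm of $L^p(\PP)$, $\|H\|_{\HH^p}=\|(\int_0^T|H_t|^2\ud t)^{1/2}\|_p$, and $\E_i=\E[\,\cdot\,|\cF_{t_i}]$. We recall four standard facts.

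\begin{prop}\label{prop:std}
Let $1<p<\infty$.
\begin{enumerate}
\item[(i)] \cite{KP,Zbook} We have $\|\sup_t|X_t|\|_p\le C$ and $\|\max_i|X_{t_i}-X_i^\pi|\|_p+\sup_t\|X_t-X_{\pi(t)}\|_p\le C\sqrt h$.
\item[(ii)] \cite{BDHPS} Let $F(t,y,z)$ be a progressive $K$-Lipschitz driver and $\xi$ a terminal value, with $|\xi|+\int_0^T|F(t,0,0)|\ud t\in L^p$. The BSDE has a unique solution $(y,z)$ with $\sup_t|y_t|\in L^p$ and $z\in\HH^p$, and
\[
\|\sup_t|y_t|\|_p+\|z\|_{\HH^p}\le C\Big\||\xi|+\int_0^T|F(t,0,0)|\ud t\Big\|_p.
\]
\item[(iii)] \cite[Theorem 4.1]{EPQ}, \cite[Chapter 5]{Zbook} If the driver is $f(t,X_t,y,z)$ and the terminal value is a Borel function of linear growth of the terminal state, then $y_t$ and $z_t$ are Borel functions of $(t,X_t)$. If the terminal function is Lipschitz, the function representing $y_t$ is Lipschitz in the state, uniformly in $t$.
\item[(iv)] \cite[Theorem 1]{Hornik} ReLU networks are dense in $L^p(\mu)$ for every finite Borel measure $\mu$ on $\R^{d_1}$. (The cited theorem is applied to the bounded activation $u^+-(u-1)^+$.)
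\end{enumerate}
\end{prop}

We handle the dependence of $f$ on $z$ by a change of measure.

\begin{lem}\label{lem:Q}
Let $\beta$ be progressive with $|\beta|\le K$, and let $\ud\Q=\Gamma\ud\PP$ with $\Gamma=\exp(\int_0^T\beta_t\cdot\mathrm dW_t-\frac12\int_0^T|\beta_t|^2\ud t)$. Let $1<p<\infty$.
\begin{enumerate}
\item[(a)] For $\xi\in L^p(\cF_T)$, we have $\|\sup_t\EQ[|\xi|\,|\cF_t]\|_p\le C\|\xi\|_p$.
\item[(b)] For $H\in\HH^p$, the process $S_t=\int_0^tH_u(\mathrm dW_u-\beta_u\ud u)$ is a $\Q$-martingale, and the norms $\|H\|_{\HH^p}$, $\|\sup_t|S_t|\|_p$ and $\|S_T\|_p$ are within a factor $C$ of one another.
\end{enumerate}
\end{lem}

\begin{proof}
As $\beta$ is bounded, each real power of $\Gamma/\E[\Gamma|\cF_t]$ has bounded conditional expectation given $\cF_t$. With $q=(1+p)/2$, the Bayes formula and H\"older's inequality give $\EQ[|\xi|\,|\cF_t]\le C\,\E[|\xi|^q|\cF_t]^{1/q}$. Doob's inequality in $L^{p/q}$ proves (a).

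The Burkholder--Davis--Gundy (BDG) inequality gives $\|\sup_t|S_t|\|_p\le C\|H\|_{\HH^p}$. In particular the local $\Q$-martingale $S$ has a $\Q$-integrable supremum. The pair $(S,H)$ solves the BSDE with driver $z\beta_t$ and terminal value $S_T$, so $\|H\|_{\HH^p}\le C\|S_T\|_p$ by Proposition~\ref{prop:std}(ii).
\end{proof}

Define the errors and the nonnegative reflection increments by
\[
\delta_i=Y_i^\pi-Y_{t_i},\qquad \hat\delta_i=\hat Y_i^\pi-\hat Y_{t_i},\qquad k_i=Y_{t_i}-\hat Y_{t_i},\qquad k_i^\pi=Y_i^\pi-\hat Y_i^\pi.
\]
By the Lipschitz property, there are random variables $a_i\in[-L,L]$ and a progressive process $\beta$ with $|\beta|\le K$ such that
\begin{align*}
f(t_i,X_i^\pi,Y_{i+1}^\pi,Z_i^\pi)-f(t_i,X_i^\pi,Y_{t_{i+1}},Z_i^\pi)&=a_i\delta_{i+1},\\
f(t,X_t,Y_t,Z_t^\pi)-f(t,X_t,Y_t,Z_t)&=(Z_t^\pi-Z_t)\beta_t.
\end{align*}
The second line does not involve $Y^\pi$, which is why $\beta$ is adapted. We take $\beta=0$ if $f$ does not depend on $z$. From now on $\Q$ and $\Gamma$ refer to this $\beta$. Put
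\begin{gather*}
r_i=\int_{t_i}^{t_{i+1}}\big[f(t_i,X_i^\pi,Y_{t_{i+1}},Z_i^\pi)-f(t,X_t,Y_t,Z_i^\pi)\big]\ud t,\qquad
R=\max_i|G_i^\pi-G_i|+\sum_{i<n}|r_i|,\\
M_i=\int_0^{t_i}(Z_t^\pi-Z_t)(\mathrm dW_t-\beta_t\ud t),\qquad D=\max_{i\le n}\big(|\delta_i|\vee|\hat\delta_i|\big).
\end{gather*}
Note that $|\delta_i|\le|\hat\delta_i|\vee R$ and $|\delta_n|=|\hat\delta_n|\le R$. Subtracting \eqref{eq:bsde} from \eqref{eq:scheme} over one step gives
\begin{equation}\label{eq:step}
\hat\delta_i=(1+ha_i)\delta_{i+1}+r_i-(M_{i+1}-M_i).
\end{equation}
Since $\delta_j=\hat\delta_j+k_j^\pi-k_j$, for every random index $\nu$ with $i<\nu\le n$ we have, path by path,
\begin{equation}\label{eq:sum}
\hat\delta_i=\delta_\nu+\sum_{i<j<\nu}(k_j^\pi-k_j)-(M_\nu-M_i)+\sum_{i\le j<\nu}(ha_j\delta_{j+1}+r_j).
\end{equation}

\begin{lem}\label{lem:R}
For $p\ge2$, we have $\|\sup_t|Y_t|\|_p+\|Z\|_{\HH^p}+\|\sum_ik_i\|_p\le C$ and $\|R\|_p\le C\sqrt h$.
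\end{lem}

\begin{proof}
The norms are finite by Proposition~\ref{prop:std}(ii), so the point is uniformity in $\cT$. There is no reflection strictly between $t$ and the first later date of $\cT$ at which $Y=g(X)$. Linearizing $f$ around $(y,z)=(0,0)$ on this interval gives
\[
|\hat Y_t|\le C\,\E^{\Q'}\big[1+\sup_u|X_u|\,\big|\cF_t\big],
\]
where $\Q'$ is a measure as in Lemma~\ref{lem:Q} that does not depend on $t$. Hence $Y^*=\sup_t(|Y_t|\vee|\hat Y_t|)$ satisfies $\|Y^*\|_p\le C$.

Write $f_t=f(t,X_t,Y_t,Z_t)$. From $\sum_ik_i=Y_0-Y_T-\int_0^Tf_t\ud t+\int_0^TZ_t\ud W_t$ we get $\|\sum_ik_i\|_p\le C(1+\|Z\|_{\HH^p})$. It\^o's formula gives
\[
\int_0^T|Z_t|^2\ud t\le (Y^*)^2+2Y^*\Big(\int_0^T|f_t|\ud t+\sum_ik_i\Big)-2\int_0^TY_tZ_t\ud W_t.
\]
Taking $L^{p/2}$ norms and using BDG yields $\|Z\|_{\HH^p}^2\le C(1+\|Z\|_{\HH^p})$. This proves the first claim.

Next, $|r_i|\le K\int_{t_i}^{t_{i+1}}(\sqrt h+|X_t-X_i^\pi|+|Y_t-Y_{t_{i+1}}|)\ud t$. By Proposition~\ref{prop:std}(i), it remains to estimate
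\[
\sum_i\int_{t_i}^{t_{i+1}}|Y_t-Y_{t_{i+1}}|\ud t\le h\int_0^T|f_t|\ud t+\sqrt n\int_0^h\Big(\sum_i\Big|\int_{t_i+u}^{t_{i+1}}Z_t\ud W_t\Big|^2\Big)^{1/2}\ud u.
\]
For fixed $u$, the stochastic integrals are martingale differences. By Burkholder's inequality and BDG, their square function has $L^p$ norm at most $C\|Z\|_{\HH^p}$. Since $h\sqrt n=\sqrt{Th}$, the second claim follows.
\end{proof}

The scheme exercises with knowledge of the future. The next lemma, which is the main step, constructs a stopping time that loses little against it.

\begin{lem}\label{lem:key}
Let $\zeta_j=\max_{l\le j}\EQ_l\zeta$. For each $i<n$ there is an $(\cF_{t_j})$-stopping time $\nu>i$ with values in $I$ such that
\[
Y_\nu^\pi\le G_\nu^\pi+3\zeta_n,\qquad \EQ_i\sum_{i<j<\nu}k_j^\pi\le(8+3KT)\,\EQ_i\zeta.
\]
\end{lem}

\begin{proof}
Put $\Psi_n=G_n^\pi$ and
\[
\nu=\min\{j\in I:\ j>i,\ \Psi_j\le G_j^\pi+2\zeta_j\}.
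\]
As $\zeta\le\zeta_n$, we have $\hat Y_\nu^\pi\le\Psi_\nu+\zeta\le G_\nu^\pi+3\zeta_n$, which gives the first claim. Since $k_j^\pi=(G_j^\pi-\hat Y_j^\pi)^+$ for $j\in I$ and $k_j^\pi=0$ otherwise, we also have
\begin{equation}\label{eq:smallk}
k_j^\pi\le(\zeta-2\zeta_j)^+\qquad\text{for }i<j<\nu.
\end{equation}

We show next that the cumulative reflection is close to an adapted process. For $j\ge i$, the scheme gives
\[
\Lambda_j:=\sum_{i<l\le j}k_l^\pi=\hat Y_i^\pi-\hat Y_j^\pi-\sum_{i\le l<j}\big[hf(t_l,X_l^\pi,Y_{l+1}^\pi,Z_l^\pi)-Z_l^\pi\Delta W_l\big].
\]
Define $A_j$ by the expression on the right, with each $\hat Y_l^\pi$ replaced by $\Psi_l$, and each $Y_l^\pi$ replaced by $\Psi_l\vee G_l^\pi$ if $l\in I$ and by $\Psi_l$ otherwise. Each replaced variable moves by at most $\zeta$. Thus $A$ is adapted, $A_i=0$, and
\[
|A_j-\Lambda_j|\le\kappa\zeta,\qquad\kappa=2+KT.
\]
Let $\Lambda=\Lambda_{\nu-1}$. For a level $\ell>0$, consider the stopping time $\varsigma=\min\{j:i<j<\nu,\ A_j>\ell\}$, with $\min\emptyset=\infty$. We claim that
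\begin{equation}\label{eq:incl}
\{\Lambda-(\kappa+1)\zeta>\ell\}\subset\{\varsigma<\infty,\ \zeta>2\EQ_\varsigma\zeta\},\qquad
\{\varsigma<\infty\}\subset\{\Lambda+\kappa\zeta>\ell\}.
\end{equation}
The second inclusion follows from $\ell<A_\varsigma\le\Lambda_\varsigma+\kappa\zeta\le\Lambda+\kappa\zeta$. For the first, suppose $\Lambda>\ell+(\kappa+1)\zeta$. Then $\nu-1>i$ and $A_{\nu-1}>\ell$, so $\varsigma<\infty$. By \eqref{eq:smallk},
\[
\Lambda_\varsigma\le A_{\varsigma-1}+\kappa\zeta+k_\varsigma^\pi\le\ell+(\kappa+1)\zeta<\Lambda.
\]
Hence $k_j^\pi>0$ for some $j$ with $\varsigma<j<\nu$. Using \eqref{eq:smallk} again, $\zeta>2\zeta_j\ge2\EQ_\varsigma\zeta$. This proves \eqref{eq:incl}.

On $\{\varsigma<\infty\}$, Markov's inequality shows that the event $\{\zeta>2\EQ_\varsigma\zeta\}$ has conditional $\Q$-probability at most $\frac12$ given $\cF_{t_\varsigma}$. Therefore
\[
\Q\big(\Lambda-(\kappa+1)\zeta>\ell\,\big|\,\cF_{t_i}\big)\le\tfrac12\,\Q\big(\Lambda+\kappa\zeta>\ell\,\big|\,\cF_{t_i}\big).
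\]
Integration over $\ell>0$ gives $\EQ_i\Lambda-(\kappa+1)\EQ_i\zeta\le\frac12\EQ_i\Lambda+\frac\kappa2\EQ_i\zeta$. Since $\Lambda\in L^2(\PP)\subset L^1(\Q)$, we conclude that $\EQ_i\Lambda\le(3\kappa+2)\EQ_i\zeta$.
\end{proof}

We can now prove the a posteriori estimate.

\begin{thm}\label{thm:main}
Under Assumption~\ref{as}, for every partition $\pi$ and every set of exercise dates $\cT$,
\begin{equation}\label{eq:mainY}
\tfrac12\cL\le\E\max_{i<n}\Big(|Y_{t_i}-Y_i^\pi|^2+|\hat Y_{t_i}-\hat Y_i^\pi|^2+|\hat Y_{t_i}-\Psi_i|^2\Big)\le C\,[h+\cL].
\end{equation}
Moreover, with $\eta=(h+\cL)^{1/2}$,
\begin{equation}\label{eq:mainZ}
\int_0^T\E|Z_t-Z_t^\pi|^2\ud t\le C\min\{N\eta^2,\ \eta^2+\eta\}.
\end{equation}
\end{thm}

\begin{proof}
The left inequality in \eqref{eq:mainY} follows from the triangle inequality.

\emph{Step 1: the value.} Fix $i<n$. First apply \eqref{eq:sum} with the stopping time $\nu=\min\{j\in I:j>i,\ Y_{t_j}=G_j\}$. Then $k_j=0$ for $i<j<\nu$ and $\delta_\nu\ge G_\nu^\pi-G_\nu$, so
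\begin{equation}\label{eq:lower}
\hat\delta_i\ge-(M_\nu-M_i)-R-Kh\sum_{j>i}|\delta_j|.
\end{equation}
Next apply \eqref{eq:sum} with the stopping time $\nu'$ of Lemma~\ref{lem:key}. Since $Y_{t_{\nu'}}\ge G_{\nu'}$,
\[
\hat\delta_i\le3\zeta_n+\sum_{i<j<\nu'}k_j^\pi-(M_{\nu'}-M_i)+R+Kh\sum_{j>i}|\delta_j|.
\]
Let $w_i=|\EQ_i\hat\delta_i|$ for $i<n$, and $w_n=0$. Optional sampling and Lemma~\ref{lem:key} give
\[
w_i\le\EQ_i\Big[C\zeta_n+R+Kh\sum_{j>i}|\delta_j|\Big].
\]
Because $\Psi_j-\hat Y_{t_j}$ is $\cF_{t_j}$-measurable, $|\hat\delta_j-\EQ_j\hat\delta_j|\le\zeta+\EQ_j\zeta\le2\zeta_n$ for $j<n$. Hence
\begin{equation}\label{eq:dw}
|\delta_j|\vee|\hat\delta_j|\le w_j+2\zeta_n+R\qquad(0\le j\le n),
\end{equation}
and so $w_i\le\EQ_i[C(\zeta_n+R)+Kh\sum_{j>i}w_j]$. Backward induction yields
\[
w_i\le C(1+Kh)^{n-i}\,\EQ_i[\zeta_n+R].
\]
By \eqref{eq:dw}, two applications of Lemma~\ref{lem:Q}(a), and Lemma~\ref{lem:R},
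\[
\|D\|_2\le C\|\zeta_n+R\|_2\le C(\|\zeta\|_2+\sqrt h)\le C\eta.
\]
Together with $|\hat Y_{t_i}-\Psi_i|\le D+\zeta$, this proves \eqref{eq:mainY}.

\emph{Step 2: the hedge.} All expectations in this step are under $\PP$. Put
\[
\Theta=(2+KT)D+R,\qquad\Theta^*=\max_{j\le n}\E_j\Theta,\qquad v=\sum_{0<l<n}|k_l^\pi-k_l|.
\]
Then $\Theta\le\Theta^*$, and $\|\Theta^*\|_2\le C\eta$ by Step 1 and Doob's inequality. By \eqref{eq:sum},
\begin{equation}\label{eq:tube}
\Big|M_j-M_i-\sum_{i<l<j}(k_l^\pi-k_l)\Big|\le\Theta\qquad(0\le i<j\le n).
\end{equation}
In particular $|M_{i+1}-M_i|\le\Theta$. Define stopping times by $\varsigma_0=0$ and
\[
\varsigma_{m+1}=n\wedge\min\{j>\varsigma_m:\ |M_j-M_{\varsigma_m}|\ge2\E_j\Theta\},
\]
and let $\chi_m=|M_{\varsigma_{m+1}}-M_{\varsigma_m}|$ for $0\le m<n$. The bound on single increments gives $\chi_m\le3\Theta^*$. By \eqref{eq:tube}, we also have $\chi_m\le v_m+\Theta$, where $v_m$ is the part of the sum $v$ with $\varsigma_m<l<\varsigma_{m+1}$. Thus
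\[
\sum_m\chi_m^2\le3\Theta^*v+\Theta\sum_m\chi_m.
\]
On $\{\varsigma_{m+1}<n\}$ we have $\E_{\varsigma_{m+1}}\Theta\le\chi_m/2$, whence $\E[\Theta\chi_m\one_{\{\varsigma_{m+1}<n\}}]\le\frac12\E\chi_m^2$. Among the indices with $\varsigma_{m+1}=n$, at most one has $\chi_m\ne0$, and it contributes at most $3(\Theta^*)^2$. It follows that
\[
\E\sum_m\chi_m^2\le6\,\E[\Theta^*(v+\Theta^*)].
\]
Apply Lemma~\ref{lem:Q}(b) with $p=2$ to $Z^\pi-Z$ restricted to each interval $(t_{\varsigma_m},t_{\varsigma_{m+1}}]$, and sum the squared bounds. We obtain
\begin{equation}\label{eq:Zv}
\|Z^\pi-Z\|_{\HH^2}^2\le C\,\E\sum_m\chi_m^2\le C\eta\,(\eta+\|v\|_2).
\end{equation}

It remains to bound $v$. The quantity $|k_l^\pi-k_l|=|\delta_l-\hat\delta_l|$ is at most $2D$ and vanishes for $l\notin I$. So $\|v\|_2\le CN\eta$, which gives the first bound in \eqref{eq:mainZ}. On the other hand, \eqref{eq:tube} with $(i,j)=(0,n)$ gives
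\[
v\le\sum_{0<l<n}(k_l^\pi+k_l)\le2\sum_lk_l+|M_n|+\Theta.
\]
By Lemmas~\ref{lem:Q} and~\ref{lem:R}, $\|v\|_2\le C(1+\|Z^\pi-Z\|_{\HH^2}+\eta)$. Inserting this in \eqref{eq:Zv} and using Young's inequality gives the second bound.
\end{proof}

To recover \eqref{eq:old}, we invert the unreflected recursion. Suppose $hL\le\frac12$. Then $y\mapsto y+hf(t,x,y,z)$ is an increasing bijection of $\R$, with difference quotients in $[1-hL,1+hL]$. Hence
\begin{equation}\label{eq:U}
U_0=\E Y_0^\pi,\qquad U_i=U_{i+1}+hf(t_i,X_i^\pi,U_{i+1},Z_i^\pi)-Z_i^\pi\Delta W_i
\end{equation}
defines, forward in time, an adapted square-integrable sequence. Subtracting \eqref{eq:U} from \eqref{eq:scheme} gives $Y_i^\pi-U_i=k_i^\pi+(1+ha_i')(Y_{i+1}^\pi-U_{i+1})$ with $|a_i'|\le L$. Put $\xi=Y_0^\pi-\E Y_0^\pi$, $\Pi_i=\prod_{j<i}(1+ha_j')$ and $c_0=e^{2KT}$. Then
\begin{equation}\label{eq:YU}
\Pi_i(Y_i^\pi-U_i)=\xi-\sum_{j<i}\Pi_jk_j^\pi,\qquad c_0^{-1}\le\Pi_i\le c_0.
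\end{equation}

\begin{cor}\label{cor:european}
Let $\cT=\{T\}$ and $hL\le\frac12$. Under Assumption~\ref{as} alone, \eqref{eq:old} holds, and its right side also bounds $\E\max_i|Y_{t_i}-Y_i^\pi|^2$.
\end{cor}

\begin{proof}
Take $\Psi_i=U_i$ for $i<n$. Since $k^\pi=0$, \eqref{eq:YU} gives $\cL\le c_0^2\,\Var(Y_0^\pi)$. Apply Theorem~\ref{thm:main} with $N=1$. Between grid points, use the estimate $\sup_t\E|Y_t-Y_{\pi(t)}|^2\le Ch$ of \cite[Lemma 3.2]{Z04}, which needs only Assumption~\ref{as}.
\end{proof}

\begin{rem}
The hypotheses of \cite[Theorem 3.6]{GGHZ} imply $6T^2L^2<1$, and hence $hL<\frac12$ for every partition. So the corollary contains that theorem in the scalar setting in which it is proved there.
\end{rem}

The second theorem of this section shows that both losses can be made small.

\begin{thm}\label{thm:small}
Under Assumption~\ref{as}, for $p\ge2$,
\begin{equation}\label{eq:stab}
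\|D\|_p\le C\big(\sqrt h+\|Z-Z^\pi\|_{\HH^p}\big).
\end{equation}
Consequently,
\[
\Var(Y_0^\pi)\le\cL\le C\Big[h+\|Z-Z^\pi\|_{\HH^2}^2+\E\max_{i<n}|\hat Y_{t_i}-\Psi_i|^2\Big].
\]
For fixed $\cT$, the infimum of $\cL$ over ReLU networks $(\phi_i,\psi_i)$ tends to zero as $h\to0$.
\end{thm}

\begin{proof}
Identity \eqref{eq:sum} does not require $\nu$ to be a stopping time. Take $\nu=\min\{j\in I:j>i,\ Y_j^\pi=G_j^\pi\}$. Then $k_j^\pi=0$ for $i<j<\nu$ and $\delta_\nu\le G_\nu^\pi-G_\nu$. Combining the resulting upper bound with \eqref{eq:lower} gives
\begin{equation}\label{eq:path}
|\hat\delta_i|\le\max_{j>i}|M_j-M_i|+R+Kh\sum_{j>i}|\delta_j|.
\end{equation}
The discrete Gronwall lemma yields $D\le C(\max_j|M_j|+R)$. Now \eqref{eq:stab} follows from Lemmas~\ref{lem:Q} and~\ref{lem:R}, and the bound on $\cL$ follows from the triangle inequality.

For the last assertion we use the following fact.
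\begin{itemize}
\item[(A)] If $p\ge2$ and $H_t=z(t,X_t)$ belongs to $\HH^p$ with $z$ Borel, then there are ReLU networks for which $Z^\pi\to H$ in $\HH^p$ as $h\to0$.
\end{itemize}
Indeed, by truncation we may take $z$ bounded. Bounded Lipschitz functions are dense in $L^p(\mathrm dt\,\PP(X_t\in\mathrm dx))$, whose norm controls that of $\HH^p$, so we may also take $z$ Lipschitz. The step process $z(t_i,X_i^\pi)$ then converges to $H$ by Proposition~\ref{prop:std}(i). Finally, approximate each $z(t_i,\cdot)$ by Proposition~\ref{prop:std}(iv), with $\mu$ the law of $X_i^\pi$.

Proposition~\ref{prop:std}(iii), applied between consecutive exercise dates, shows that (A) applies to $Z$. It also gives $\hat Y_t=u(t,X_t)$ with $u$ Lipschitz in the state, uniformly in $t$. Thus $\max_i|\hat Y_{t_i}-u(t_i,X_i^\pi)|\to0$ in $L^2$, and we approximate each $u(t_i,\cdot)$ by a network $\psi_i$.
\end{proof}

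\section{Derivative Pricing with the Variance Loss}\label{sec:pricing}

For $f=-ry$, where $r$ is the interest rate, $Y_0$ is the Bermudan price $\sup_\tau\E[e^{-r\tau}g(X_\tau)]$, taken over stopping times with values in $\cT$. Assumption~\ref{as} covers the Black--Scholes basket call and, in logarithmic coordinates, the geometric put. These are the two test cases of \cite{GGHZ}.

The uniformity in $\cT$ also allows us to treat American options. Rounding a stopping time up to the grid changes the expected discounted payoff by at most $C\sqrt h$. So for $\cT=\pi$, Theorem~\ref{thm:main} shows that $\Psi_0$ is within $C(h+\cL)^{1/2}$ of the American price.

We now return to a general driver and ask what can be concluded from $\Var(Y_0^\pi)$. A stopping time $\tau^*$ with values in $\cT$ is called \emph{optimal} if $Y_{\tau^*}=g(X_{\tau^*})$ and $k_i=0$ for $t_i<\tau^*$. The first date of $\cT$ at which $Y=g(X)$ is an example.

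\begin{thm}\label{thm:var}
Let Assumption~\ref{as} hold, let $hL\le\frac12$, and write $V=\Var(Y_0^\pi)$. Then
\begin{equation}\label{eq:varlow}
\E Y_0^\pi-Y_0\ge-C(\sqrt h+\sqrt V).
\end{equation}
Let $2\le p<\infty$ and $B=1+\|Z^\pi\|_{\HH^p}<\infty$. Let $1<s<p$; if $f$ does not depend on $z$, the value $s=p$ is also allowed. Then
\begin{equation}\label{eq:varprice}
|\E Y_0^\pi-Y_0|\le C\varepsilon,\qquad \varepsilon=\sqrt h+B^{\frac{s}{3s-2}}\,V^{\frac{s-1}{3s-2}}.
\end{equation}
Moreover, for $1<q<s$, $\vartheta=\frac{s-q}{s-1}$ and every optimal $\tau^*$,
\begin{equation}\label{eq:varYZ}
\E\max_{t_i\le\tau^*}|Y_{t_i}-Y_i^\pi|^q+\E\Big(\int_0^{\tau^*}|Z_t-Z_t^\pi|^2\ud t\Big)^{q/2}\le CB^{q-\vartheta}\varepsilon^\vartheta.
\end{equation}
\end{thm}

\begin{proof}
Let $U$ and $\xi$ be as in \eqref{eq:U}--\eqref{eq:YU}. For $i\in I$, \eqref{eq:YU} gives $G_i^\pi\le Y_i^\pi\le U_i+c_0|\xi|$. At the first $i\in I$ with $Y_i^\pi=G_i^\pi$, the sum in \eqref{eq:YU} vanishes, so $|U_i-G_i^\pi|\le c_0|\xi|$. Hence
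\begin{equation}\label{eq:touch}
\Big|\min_{i\in I}(U_i-G_i^\pi)\Big|\le c_0|\xi|.
\end{equation}

Put $\gamma_i=U_i-Y_{t_i}$, so that $\gamma_0=\E Y_0^\pi-Y_0$. As in \eqref{eq:step}, and with the same $r_i$ and $M$,
\[
\gamma_i=(1+h\alpha_i)\gamma_{i+1}+r_i-(M_{i+1}-M_i)-k_i,
\]
where now $\alpha_i\in[-L,L]$ is $\cF_{t_{i+1}}$-measurable. The weights $P_i=\prod_{j<i}(1+h\alpha_j)\in[c_0^{-1},c_0]$ are therefore adapted, and
\begin{equation}\label{eq:gamma}
P_i\gamma_i=\gamma_0+S_i+\sum_{j<i}P_j(k_j-r_j),\qquad S_i=\sum_{j<i}P_j(M_{j+1}-M_j).
\end{equation}
Lemma~\ref{lem:Q}(b) applies to $S$, with integrand $P_j(Z_t^\pi-Z_t)$ on $[t_j,t_{j+1})$. In particular $S$ is a $\Q$-martingale.

\emph{Step 1: lower bound for the price.} Write $\tau^*=t_{\nu^*}$. By \eqref{eq:touch}, $\gamma_{\nu^*}=U_{\nu^*}-G_{\nu^*}\ge-c_0|\xi|-R$. Since $k_j=0$ for $j<\nu^*$, \eqref{eq:gamma} gives
\begin{equation}\label{eq:Slow}
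\gamma_0+S_{\nu^*}\ge-C(|\xi|+R).
\end{equation}
Taking $\EQ$ and using the Cauchy--Schwarz inequality proves \eqref{eq:varlow}.

\emph{Step 2: upper bound for the price.} By \eqref{eq:stab}, \eqref{eq:gamma} and Lemmas~\ref{lem:Q} and~\ref{lem:R},
\begin{equation}\label{eq:moments}
|\gamma_0|+\|\xi\|_p+\|\max_i|S_i|\|_p+\|U_n-G_n^\pi\|_p\le CB.
\end{equation}
For each fixed real $a$, we have $\|\Gamma^a\chi\|_s\le C\|\chi\|_p$ for all $\chi\in L^p$. This is H\"older's inequality if $s<p$, and $\Gamma=1$ if $s=p$.

Let $\theta=B^{s/(3s-2)}V^{(s-1)/(3s-2)}$. Following \cite{SZH}, we stop at a threshold:
\[
\nu=n\wedge\min\{i\in I:\ U_i-G_i^\pi\le c_0\theta\}.
\]
By \eqref{eq:touch}, the set on the right is nonempty when $|\xi|\le\theta$. So
\[
(U_\nu-G_\nu^\pi)^+\le c_0\theta+|U_n-G_n^\pi|\one_{\{|\xi|>\theta\}}.
\]
Evaluate \eqref{eq:gamma} at $\nu$, and use $k_j\ge0$ and $Y_{t_\nu}\ge G_\nu$. This gives
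\[
\gamma_0\le C\,\EQ\big[(U_\nu-G_\nu^\pi)^++R\big]\le C\big(\sqrt h+\theta+B\,\PP(|\xi|>\theta)^{1-1/s}\big).
\]
If $V=0$ the probability vanishes. Otherwise Chebyshev's inequality bounds the last term by $B(V/\theta^2)^{1-1/s}=\theta$. By \eqref{eq:moments}, $\sqrt V\le CB$, which implies $\sqrt V\le C\theta$ and $\varepsilon\le CB$. With Step 1, this proves \eqref{eq:varprice}.

\emph{Step 3: the value and the hedge.} As $\EQ S_{\nu^*}=0$, \eqref{eq:Slow} and \eqref{eq:varprice} give $\EQ|S_{\nu^*}|=2\EQ S_{\nu^*}^-\le C\varepsilon$. Since $q=\vartheta+(1-\vartheta)s$, H\"older's inequality and \eqref{eq:moments} yield
\[
\E|S_{\nu^*}|^q\le\big(\E[\Gamma|S_{\nu^*}|]\big)^{\vartheta}\big(\E[\Gamma^{-\vartheta/(1-\vartheta)}|S_{\nu^*}|^s]\big)^{1-\vartheta}\le CB^{q-\vartheta}\varepsilon^\vartheta.
\]
By Lemma~\ref{lem:Q}(b) and $P_j\ge c_0^{-1}$, the same bound holds for $\E\max_{i\le\nu^*}|S_i|^q$ and for the second term of \eqref{eq:varYZ}.

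By \eqref{eq:gamma}, $\max_{i\le\nu^*}|\gamma_i|\le C(|\gamma_0|+\max_{i\le\nu^*}|S_i|+R)$. The sequence in \eqref{eq:YU} is nonincreasing, so for $i\le\nu^*$,
\[
\xi\ge\Pi_i(Y_i^\pi-U_i)\ge\Pi_{\nu^*}(G_{\nu^*}^\pi-U_{\nu^*})\ge-c_0(|\gamma_{\nu^*}|+R).
\]
Therefore $\max_{i\le\nu^*}|\delta_i|\le C(|\xi|+|\gamma_0|+R+\max_{i\le\nu^*}|S_i|)$. Finally, both $\E|\xi|^q\le(\E|\xi|)^\vartheta(\E|\xi|^s)^{1-\vartheta}$ and $|\gamma_0|^q+\E R^q\le C\varepsilon^q$ are at most $CB^{q-\vartheta}\varepsilon^\vartheta$.
\end{proof}

\begin{rem}
The quantity $B$ can be estimated from the simulated paths, so \eqref{eq:varprice} is an a posteriori bound. For $f=-ry$ and $s=p=2$ it gives
\[
|\E Y_0^\pi-Y_0|\le C\sqrt h+C\Big[\Big(1+h\sum_i\E|Z_i^\pi|^2\Big)\Var(Y_0^\pi)\Big]^{1/4}.
\]
The exponent of the variance increases to $\frac13$ as $p\to\infty$. An estimate of the form \eqref{eq:old} would require $\frac12$.
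\end{rem}

\section{Examples}\label{sec:examples}

We give analytic examples showing that the restrictions in our estimates are needed. Limits $h\to0$ are taken along partitions containing $\cT$.

\subsection{Spurious Bermudan Prices}

As in \cite[Section 4]{GGHZ}, let $0\in\cT$, and let $\tau_1$ be the next exercise date. The hypothesis of the following theorem holds in the Black--Scholes model with nonzero volatility.

\begin{thm}\label{thm:sharp}
Let Assumption~\ref{as} hold, fix $\cT$ with $0\in\cT$, and suppose that the law of $X_{\tau_1}$ has infinite support.
\begin{enumerate}
\item[(i)] A number $y$ is the limit of $\E Y_0^\pi$ along some sequence of partitions and ReLU networks with $h+\Var(Y_0^\pi)\to0$ if and only if $y\ge Y_0$.
\item[(ii)] Suppose also that $f$ does not depend on $z$ and that $x$ lies on the exercise boundary, in the sense that $\hat Y_0=g(x)$. Let $2\le p<\infty$ and $1<q<p$. There are $c>0$, an optimal $\tau^*$, and a sequence of partitions and ReLU networks along which $\|Z^\pi\|_{\HH^p}$ is bounded, $h+V\to0$, and
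\[
\E Y_0^\pi-Y_0\ge c\,(h+V)^{\frac{p-1}{3p-2}},\qquad
\E\Big(\int_0^{\tau^*}|Z_t-Z_t^\pi|^2\ud t\Big)^{q/2}\ge c\,(h+V)^{\frac{p-q}{3p-2}},
\]
where $V=\Var(Y_0^\pi)$.
\end{enumerate}
\end{thm}

The exponents in (ii) are exactly those of $V$ in \eqref{eq:varprice} and \eqref{eq:varYZ} for $s=p$.

\begin{proof}
Necessity in (i) follows from \eqref{eq:varlow}. For sufficiency, fix $y\ge Y_0$. Since the support is infinite, there are events $A\in\sigma(X_{\tau_1})$ of arbitrarily small probability $\rho>0$. For $\lambda\ge0$, let $(Y',Z')$ solve the unreflected BSDE on $[0,\tau_1]$ with driver $f$ and terminal value $Y'_{\tau_1}=Y_{\tau_1}+\lambda\one_A$. Linearization gives
\begin{equation}\label{eq:lambda}
Y_0'-\hat Y_0=\lambda\,\E[\Gamma'\one_A],
\end{equation}
where $\Gamma'$ is a density as in Lemma~\ref{lem:Q} times a random factor in $[e^{-KT},e^{KT}]$. By the Cauchy--Schwarz inequality, $\E[\Gamma'\one_A]\ge\rho^2/\E[1/\Gamma']\ge\rho^2/C$, uniformly in $\lambda$. Also $Y_0'$ is continuous in $\lambda$ by Proposition~\ref{prop:std}(ii). Since $y\ge\hat Y_0$, we can choose $\lambda$ so that $Y_0'=y$.

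Extend $Z'$ by $Z'=Z$ on $(\tau_1,T]$. By Proposition~\ref{prop:std}(iii) and fact (A), for any fixed $p\ge2$ there are networks with $Z^\pi\to Z'$ in $\HH^p$ as $h\to0$, with $A$ and $\lambda$ held fixed.

Write $\tau_1=t_m$, and let $\Phi^\pi$ be the random map that sends $Y_m^\pi$ to $\hat Y_0^\pi$ through \eqref{eq:scheme}. For $hL\le\frac12$ it is increasing and $e^{KT}$-Lipschitz. We claim that
\[
\omega_h:=e^{KT}|Y_m^\pi-Y_{\tau_1}|+|\Phi^\pi(Y'_{\tau_1})-y|\longrightarrow0\quad\text{in }L^2.
\]
For the first term, apply Gronwall's lemma to \eqref{eq:path} for $i\ge m$; this involves $Z^\pi-Z$ only on $[\tau_1,T]$. For the second, write \eqref{eq:step} on $[0,\tau_1]$ with $(Y',Z')$ in place of $(Y,Z)$ and the recursion started from $Y'_{\tau_1}$. There is no reflection and no terminal error. The residual estimate in Lemma~\ref{lem:R} holds with a constant depending on $\lambda$. Gronwall's lemma then bounds the $L^2$ norm of the second term by $C_\lambda(\sqrt h+\|Z^\pi-Z'\|_{\HH^2})$, which proves the claim.

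Now $Y_{\tau_1}\le Y'_{\tau_1}$, with equality off $A$. Hence $\hat Y_0^\pi\le y+\omega_h$ everywhere, and $\hat Y_0^\pi\ge y-\omega_h$ off $A$. Since $Y_0^\pi=\hat Y_0^\pi\vee g(x)$ and $g(x)\le y$, we get $|Y_0^\pi-y|\le(y-g(x))\one_A+\omega_h$. Thus
\begin{equation}\label{eq:spike}
\limsup_{h\to0}\|Y_0^\pi-y\|_2\le(y-g(x))\sqrt\rho.
\end{equation}
Letting $\rho\to0$ and taking a diagonal sequence proves (i).

For (ii), we have $Y_0=\hat Y_0=g(x)$. Take $y=Y_0+a$ with $a=\rho^{1-1/p}$. Now $e^{-KT}\le\Gamma'\le e^{KT}$, so \eqref{eq:lambda} shows that $\lambda$ is comparable to $\rho^{-1/p}$. By Proposition~\ref{prop:std}(ii), $\|Z'-Z\|_{\HH^p}\le C\lambda\rho^{1/p}\le C$. Using \eqref{eq:spike}, choose $h\le\rho^3$ and networks with
\[
\|Z^\pi-Z'\|_{\HH^p}\le\rho^3,\qquad\|Y_0^\pi-y\|_2\le2a\sqrt\rho.
\]
Then $\|Z^\pi\|_{\HH^p}\le C$ and $h+V\le5\rho^{(3p-2)/p}$. For $\rho\le\frac1{16}$ we also have $\E Y_0^\pi-Y_0\ge a/2=\frac12\rho^{(p-1)/p}$. This is the first inequality.

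Since $k_0=0$, the first date $\tau^*\ge\tau_1$ of $\cT$ at which $Y=g(X)$ is optimal. Read the equation for $Y'-\hat Y$ on $[0,\tau_1)$ forward in time. Gronwall's lemma and BDG give
\[
\lambda\rho^{1/q}=\|Y'_{\tau_1}-Y_{\tau_1}\|_q\le C\big(a+\|(Z'-Z)\one_{[0,\tau_1]}\|_{\HH^q}\big).
\]
The left side is comparable to $\rho^{1/q-1/p}$. As $q>1$, both $a$ and $\rho^3$ are of smaller order. Therefore $\|(Z^\pi-Z)\one_{[0,\tau_1]}\|_{\HH^q}^q\ge c\rho^{(p-q)/p}$ for small $\rho$, which is the second inequality.
\end{proof}

\subsection{Brownian Examples}

In the three examples below, $X=W$ is one-dimensional and $g=0$. In each of them $Y_0=0$ and $Z=0$.

\medskip\noindent\emph{Forbidding exercise at time zero does not repair the variance loss.}
Let $f=0$, and let $\cT$ contain any date $\tau<T$. For $0<\ell\le1$, put $A=\{|W_T|\le\ell\}$ and $m_t=\PP(A|\cF_t)/\PP(A)$. Given $y>0$, use (A) to approximate the integrand of the martingale $y(m_t-1)$. Then, in $L^2$ as $h\to0$,
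\[
Y_0^\pi=\max_{t\in\cT}\Big(-\int_0^tZ_u^\pi\ud W_u\Big)\longrightarrow y\Big(1-\min_{t\in\cT}m_t\Big).
\]
We have $m_T=0$ off $A$. The bound on the Gaussian density gives $m_\tau\le C_\tau$, uniformly in $\ell$. So the limit is within $yC_\tau\one_A$ of $y$, and it tends to $y$ in $L^2$ as $\ell\to0$.

\medskip\noindent\emph{The variance does not control the hedge after exercise.}
Let $f=-1$ and $\cT=\{0,T\}$, so that $\tau^*=0$. Approximate in $\HH^p$ the integrand that represents $T\operatorname{sign}(W_T)$. Then $Y_0^\pi=(-T-\int_0^TZ_t^\pi\ud W_t)^+\to0$ in $L^2$, while $\|Z^\pi-Z\|_{\HH^2}\to T$. Thus $\tau^*$ cannot be replaced by $T$ in \eqref{eq:varYZ}.

\medskip\noindent\emph{The exponent in \eqref{eq:mainZ} is optimal among bounds uniform in $N$.}
Let $f=-1$, $\cT=\pi$, $Z_i^\pi=a>0$ and $\Psi_i=0$. Then
\[
\hat Y_i^\pi=\max_{j>i}\big[-(t_j-t_i)-a(W_{t_j}-W_{t_i})\big].
\]
For $0<\alpha<\frac12$, let $H$ be the $\alpha$-H\"older seminorm of $W$ on $[0,T]$, which has all moments. We have $-h-aHh^\alpha\le\hat Y_i^\pi\le(aH)^{1/(1-\alpha)}$, so $\limsup_{h\to0}\eta\le C_\alpha a^{1/(1-\alpha)}$. The left side of \eqref{eq:mainZ} equals $Ta^2$. Taking $\alpha$ close to $\frac12$ and letting $a\to0$ shows that $\eta^2+\eta$ cannot be replaced by $\eta^2+\eta^\kappa$ for any $\kappa>1$.

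\section{Conclusion}\label{sec:conclusion}

The a posteriori estimate of Gao \emph{et al.} extends to optimal stopping once the loss measures the non-adaptedness of the whole simulated path. The bound for the value process is linear, two-sided up to the step size, and uniform in the exercise dates. With the original variance loss, the method converges under a moment bound on the hedge, at slower rates whose exponents cannot be improved, and it can fail without such a bound. All the results concern exact expectations. We have not analyzed sampling error or the optimizer, and Theorem~\ref{thm:sharp} does not assert that gradient descent reaches the spurious networks.

\end{document}
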